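# Sharp Limits of Clairvoyant Caching for Layered Data Objects under Independent Requests

Claude

*Autonomous unpublished manuscript*

When data objects are stored in layers, a request is a hit only if every layer of the requested version is cached. Under independent requests, the best causal policy is a static one. This paper determines how much further the miss probability can be lowered by a policy that knows the future.

Suppose that at most $k$ objects fit in the cache at once. We show that clairvoyance lowers the miss probability by a factor of at most $(2+o(1))\ln k$ if only requested layers may be loaded, and at most $(4+o(1))\ln k$ if a miss may load any version of the missed object. The bounds hold for any number of layers of any sizes. Both constants are attained when the number of layers may grow faster than $\ln k$, whereas the constant is 1 without layers. For large, almost fully cached catalogs with equal layer sizes and equally popular versions, we find the leading term of the gain as a function of the number of layers. On these catalogs, Layered Belady can miss an unbounded factor more often than the offline optimum.

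## 1 INTRODUCTION

***Benchmarks for layered caching.*** In a Layered Representation (LR), version $v$ of an object consists of its first $v$ layers. Bari, de Veciana and Kesidis [3] study caches of such objects under the Independent Reference Model (IRM). They measure practical policies against two benchmarks. One is the static optimum, which no causal policy can beat. The other is Layered Belady (LBelady), which evicts the layer needed furthest in the future and is presented as optimal when layers have equal size. We ask how far below the static optimum any policy can go, and whether LBelady gets there.

***Why layers change the answer.*** Without layers, one miss lets the cache drop one object for one gap between requests. With layers, one miss can restore many layers, each of which may have been absent since it was last needed. The memory freed by a miss is therefore a staircase in the time–layer plane. A clairvoyant policy can choose to miss where this staircase is unusually large.

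***Demand loading and prefetching.*** If only requested layers may be loaded, a whole staircase can be restored only at a request for the top version. If a miss may load extra layers of the same object, it can be restored at any request. We treat both models and find that their worst-case gains differ asymptotically by a factor of two.

### 1.1 Related work

***Independent requests without layers.*** The optimality of caching the most popular pages goes back to [1]. For $k$ unit-size slots, the worst-case advantage of the offline optimum is of order $\ln k$, and uniform requests attain it [10]. Recently, [13] refined the upper bound in terms of a subset entropy of the request distribution. For variable-size objects, [2] gives a competitive ratio logarithmic in the cache size, and [6] computes bounds on the offline optimum by accounting for memory held between requests. None of these works treats layers.

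***Requests for several pages.*** With equal layer sizes, demand loading is a case of file-bundle caching [15], and prefetching is close to block-aware caching [4, 9]. The guarantees there are for adversarial requests. When a miss costs one, the randomized ratios grow at least linearly with the bundle or block size, which here is the number of layers. We know of no earlier bound that is independent of the number of layers.

***Belady's rule.*** Furthest-in-future eviction is optimal for unit-size pages [5, 14]. Zhang [16] shows that it also minimizes the number of blocks loaded when requests are prefixes. Minimizing missed *requests* is a different problem. On arbitrary sequences it includes variable-size caching, which is NP-hard [8].

***Techniques.*** That Belady's hits and misses can be computed from the past is known [5, 11], and Lemma 4 extends this to layers. Our exponential martingale and embedded branching process are adapted from the study of extremes of branching random walks [7, 12].

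### 1.2 Paper contributions and organization

First, we prove a lower bound on the clairvoyant miss probability for every finite IRM instance (Theorem 1). Second, we find the asymptotic gains of LBelady, demand loading and prefetching on large, almost fully cached uniform catalogs (Theorem 2). Finally, we show that the constants in the lower bound cannot be improved, and that the number of layers needed to affect them is of order $\ln k$ (Theorem 3).

Section 2 gives the model and the theorems. Section 3 draws consequences for the benchmarks of [3], and Section 4 concludes. The proofs are in the Appendix.

## 2 SYSTEM MODEL AND ANALYSIS

### 2.1 Model for cache and data objects

There are $D$ objects with $V$ layers each. Layer $l$ of object $d$ has size $\delta(d,l)>0$. The cache has capacity $B$, and any single object fits in it. A configuration $\mathbf x\in\{0,\dots,V\}^D$ holds the first $x_d$ layers of object $d$. It is *feasible* if these layers have total size at most $B$.

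### 2.2 Model for requests

Requests for the versions $(d,v)$ form independent Poisson processes with rates $q(d,v)$ summing to 1. Put $q(d)=\sum_v q(d,v)$ and $p(d,l)=\sum_{v\ge l}q(d,v)$. The miss probability of the static optimum is

$$\varepsilon=\min_{\mathbf x\text{ feasible}}\ \sum_{d=1}^D p(d,x_d+1). \tag{1}$$

We assume $\varepsilon>0$. Each request is independent of the past, so no causal policy has miss probability below $\varepsilon$.

### 2.3 Clairvoyant policies

A *schedule* is a right-continuous path $\mathbf x(t)$ of feasible configurations that starts empty. It may depend on all requests, past and future. A request $(d,v)$ at time $t$ is a miss if $x_d(t-)<v$. Layers may be evicted at any time, but $x_d$ may increase only at a miss for $d$.

- A *demand* schedule has $x_d(t)\le v$ after a miss for $(d,v)$.
- A *prefetching* schedule has no such restriction.

A schedule is *admitting* if $x_d(t)\ge v$ at every request $(d,v)$. Our lower bounds on miss probability do not require this, and our constructions satisfy it.

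LBelady is an admitting demand schedule. On a miss it evicts layers outside the requested version until that version fits. It takes them in decreasing order of next use, with higher layers first in a tie.

### 2.4 Performance metric

The miss probability of a schedule is $\liminf_{T\to\infty}\mathbb E[\text{misses in }(0,T]]/T$. Let $\mu_{\rm LB}$ be that of LBelady, and let $\mu_{\rm dem}$ and $\mu_{\rm pre}$ be the infima over demand and prefetching schedules. Each has a *gain* $R=\varepsilon/\mu$, and

$$R_{\rm LB}\le R_{\rm dem}\le R_{\rm pre}.$$

The last two are the best competitive ratios that a causal policy can achieve on the instance against the two kinds of schedule.

### 2.5 A lower bound for every instance

Define the effective number of objects

$$N=\sum_{d=1}^D\min\{1,\ q(d)/\varepsilon\}.$$

Clearly $N\le\min\{D,1/\varepsilon\}$. If the static optimum holds layers of at most $k$ objects, the other objects have total rate at most $\varepsilon$. Hence

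$$N\le k+1. \tag{2}$$

**Theorem 1 (Lower bound on miss probability).** *Let $(\mu,c)$ be $(\mu_{\rm LB},1)$, $(\mu_{\rm dem},2)$ or $(\mu_{\rm pre},4)$. For every instance and every $\eta\in(0,1)$,*

$$\mu\ \ge\ \frac{(1-\eta N)\,\varepsilon}{c\,\ln(4/\eta)}. \tag{3}$$

*In particular, the gain is at most $c\ln N+O(\ln\ln N)$ as $N\to\infty$, uniformly in $V$, $B$ and the layer sizes.*

Proof. See Appendix A.2. □

### 2.6 Asymptotic gains on uniform catalogs

The *uniform catalog* has $\delta(d,l)=1/V$, $q(d,v)=1/(DV)$ and $B=(1-\varepsilon)D$, where $\varepsilon D$ is an integer. The miss probability of a configuration equals the fraction of the catalog that it omits. The static optimum therefore has miss probability $\varepsilon$ for every $V$. Put $L=\ln(1/\varepsilon)$.

**Theorem 2 (Uniform catalogs).** *Consider uniform catalogs with $\varepsilon\to0$, $\varepsilon D\ge L^4$ and $\min\{1,(\ln V)/L\}\to\sigma\in[0,1]$. Then*

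$$\frac{R_{\rm LB}}{L}\to1-\sigma,\qquad \frac{R_{\rm dem}}{L}\to\big(\sqrt{1-\sigma}+\sqrt\sigma\big)^2,\qquad \frac{R_{\rm pre}}{L}\to\big(1+\sqrt\sigma\big)^2. \tag{4}$$

*Moreover, $R_{\rm LB}\le9$ on every uniform catalog with $\varepsilon\le1/2$ and $V\ge1/\varepsilon$.*

Proof. See Appendices A.3 and A.4. □

The last two limits have the form $(\sqrt b+\sqrt\sigma)^2$. Informally, a typical staircase has area $\sigma L$, and the schedule picks the best of about $e^{bL}$ candidates. With prefetching every request is a candidate, so $b=1$. With demand loading only the top-version requests are, so $b=1-\sigma$.

### 2.7 Worst-case gain

**Theorem 3 (Sharp constants).** *Consider all instances with at most $V=V(k)$ layers per object in which no feasible configuration holds layers of more than $k$ objects. As $k\to\infty$, the suprema of the gains are as follows, up to factors $1+o(1)$.*

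| Number of layers | $\sup R_{\rm LB}$ | $\sup R_{\rm dem}$ | $\sup R_{\rm pre}$ |
|---|---|---|---|
| $V/\ln k\to0$ | $\ln k$ | $\ln k$ | $\ln k$ |
| $V/\ln k\to\infty$ | $\ln k$ | $2\ln k$ | $4\ln k$ |

Proof. See Appendix A.5. □

## 3 CONSEQUENCES FOR LAYERED CACHING

### 3.1 Is LBelady optimal when layers have equal size?

**Setting.** Take the catalogs of Theorem 2 with $V\ge1/\varepsilon$.

**Results discussion.** LBelady misses with probability at least $\varepsilon/9$. An admitting demand schedule, which follows the same loading rules, misses with probability $(1+o(1))\varepsilon/L$. The ratio is unbounded, although the objects are identical and the requests independent. The optimality stated in [3, Section 2.7.4] thus holds for the number of layers loaded, but not for the hit rate.

### 3.2 Do more layers help a clairvoyant cache?

**Setting.** Vary $V$ in Theorem 2. This is the case $m=n=0$ of the family in [3, Section 3.5], with equally popular objects.

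**Results discussion.** The limiting values of $R/L$ are:

| $V$ | LBelady | Demand | Prefetching |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $\varepsilon^{-1/2}$ | $1/2$ | $2$ | $3/2+\sqrt2$ |
| $\varepsilon^{-1}$ or more | $0$ | $1$ | $4$ |

At this scale, more layers hurt LBelady and help prefetching. The demand optimum is best at $V=\varepsilon^{-1/2+o(1)}$. Non-monotonicity in the number of layers, which [3] observes for Layered LRU, therefore occurs even for an optimal offline policy.

### 3.3 Is foresight worth more with layered or with multiple representations?

**Setting.** Under Multiple Representations (MR), each version is stored as a separate object. This is an instance with $V=1$, where $k$ counts cached versions.

**Results discussion.** By Theorem 3, the worst-case gain under MR is asymptotic to $\ln k$. Under LR with $V/\ln k\to\infty$, it is twice as large with demand loading and four times as large with prefetching.

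## 4 CONCLUSION

Under independent requests, the static optimum for layered objects is within a factor $O(\log k)$ of every clairvoyant schedule, however many layers there are. With enough layers, the sharp constants are 2 for demand loading and 4 for prefetching. LBelady never exceeds the constant 1 of unlayered caching. Theorem 1 applies to finite systems, but our matching constructions are asymptotic and do not quantify the gaps for small catalogs. The exact constants when $V$ is proportional to $\ln k$ remain open.

## APPENDIX

In bounds over an interval $(0,T]$, the term $O(1)$ denotes a quantity independent of $T$.

### A.1 Two bounds for a single object

Neither lemma depends on the unit of time.

**Lemma 4.** *For each layer $(d,l)$ with $p(d,l)>0$ there is a number $G=G(d,l,T)$ such that, in expectation over $(0,T]$:*

1. *LBelady misses $q(d,l)G$ requests for version $(d,l)$;*
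2. *it loads layer $(d,l)$ exactly $p(d,l)G$ times;*
3. *for every $\eta\in(0,1]$, the layer is absent for time at most $G\ln(1/\eta)+\eta T+O(1)$.*

Proof. Suppose the $n$th request is $(d,v)$ for some $v\ge l$. We claim that the first $n-1$ requests determine whether it finds layer $(d,l)$ absent.

After request $i<n$, call a layer *urgent* if it is needed by one of the requests $i+1,\dots,n-1$ or is among $(d,1),\dots,(d,l)$. The first $n-1$ requests determine the urgent layers and their eviction order. LBelady evicts an urgent layer only after all other evictable layers are gone. So the cached urgent layers after request $i-1$ determine whether request $i$ misses, and which urgent layers are cached after it. Induction on $i$ proves the claim.

The $n$th request is independent of the earlier requests and of the arrival times. Hence, for each $v\ge l$, the expected number of requests $(d,v)$ that find the layer absent is $q(d,v)G$, with $G$ independent of $v$. This gives (1) and (2).

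Put $\tau=\ln(1/\eta)/p(d,l)$, and suppose the layer is absent at a time $t\le T-\tau$. Either no request needs it in $(t,t+\tau]$, which has probability $\eta$, or it is loaded in that interval. Each load accounts for at most $\tau$ time. This gives (3). □

Now fix an object, drop its index, and write $m_j=\sum_{v>j}q(v)$. Give each request for version $v$ an independent uniform *height* in $(m_v,m_{v-1}]$. The pairs (time, height) form a Poisson process of unit intensity, in which higher versions have smaller heights.

Choose $0\le\beta'<\beta\le m_0$, and let $J=\min\{j:m_j\le\beta'\}$. *Keep* the requests of height at most $\beta$, and give a kept request for version $v$ the *label* $\min\{v,J\}$. Labels above $j$ arrive at rate

$$\tilde m_j=\min\{\beta,m_j\}\quad(j<J),\qquad \tilde m_J=0.$$

Label $v$ has rate $\tilde q_v=\tilde m_{v-1}-\tilde m_v$. For a parameter $a>0$, put

$$\theta=\frac a{1+a},\qquad \Pi_j=\prod_{v=1}^j\Big(1+a\,\frac{\tilde q_v}{\tilde m_{v-1}}\Big).$$

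Applying $1+ah\le(1-h)^{-a}$ to all factors but the last gives

$$\Pi_j\le(1+a)\,(\beta/\tilde m_{j-1})^a\qquad(1\le j\le J). \tag{5}$$

For prefetching schedules put $r_j=\beta$. For demand schedules put $r_0=\beta$, and $r_j=\tilde m_{j-1}$ for $j\ge1$.

**Lemma 5.** *Suppose $z\in(0,1]$, $0\le\kappa<\theta$ and $\gamma\ge0$ satisfy*

$$z\,r_j\Pi_j\le\kappa\,\tilde m_j+\gamma\qquad(0\le j\le J).$$

*If a schedule has $F$ expected misses on this object in $(0,T]$, then*

$$\mathbb E\int_0^T\min\{\beta,m_{x(t)}\}\,dt\ \le\ \frac{F\ln(1/z)+\gamma T}{\theta-\kappa}+\beta'T+O(1). \tag{6}$$

Proof. Let $S$ be a set of kept requests in $(0,T]$, called *marks*. Let $y^S(t)$ be the largest label among the kept requests in $(t,T]$ that come strictly before every mark in $(t,T]$, or 0 if there is none. In the prefetching case every $S$ is *allowed*. In the demand case $S$ is allowed if each mark $s$ has label at least $y^S(s)$.

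*Step 1: marks from a schedule.* Mark a kept request $s$ if the object has a miss in $(s',s]$, where $s'$ is the preceding kept request, or 0. The resulting set $S^*$ is no larger than the number of misses.

If a kept request $s>t$ precedes every mark after $t$, there is no miss in $(t,s]$. Then $x(t)$ is at least the version of $s$. Therefore

$$y^{S^*}(t)\le\min\{x(t),J\}. \tag{7}$$

In the demand case, take $s\in S^*$. The last miss in $(s',s]$ is either $s$ or a discarded request, so its version is at most that of $s$. Thus $x(s)$ is at most the version of $s$. By (7), $S^*$ is allowed.

*Step 2: a martingale in reversed time.* Put $\varphi_j=1/\Pi_j$ and $w_j=\theta\tilde m_j-zr_j\Pi_j$. Define

$$Z(t)=\sum_S z^{|S|}\,\varphi_{y^S(t)}\exp\Big(\int_t^T w_{y^S(s)}\,ds\Big),$$

where the sum is over allowed sets of kept requests in $(t,T]$.

Let $t$ decrease past a request of label $v$. A term in state $y^S(t)=j$ moves to state $\max\{j,v\}$. If the request may be marked, the term also creates a term in state 0 with an extra factor $z$. Such requests have rate $r_j$. The expected rate of change of the term is thus proportional to

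$$w_j\varphi_j+\sum_{v>j}\tilde q_v(\varphi_v-\varphi_j)+zr_j\ =\ \sum_{v>j}\tilde q_v\varphi_v-\frac{\tilde m_j\varphi_j}{1+a}.$$

This is zero, because the identity $(1+a)\tilde q_v\varphi_v=\tilde m_{v-1}\varphi_{v-1}-\tilde m_v\varphi_v$ telescopes. If there are $n$ kept requests in $(0,T]$, then $Z$ is at most a constant times $2^n$, which is integrable. Hence $\mathbb EZ(0)=Z(T)=1$.

*Step 3: conclusion.* Retain only the term of $S^*$ in $Z(0)$. Jensen's inequality gives

$$\mathbb E\int_0^T w_{y^{S^*}(t)}\,dt\le F\ln(1/z)+\ln\Pi_J.$$

By hypothesis, $w_j\ge(\theta-\kappa)\tilde m_j-\gamma$. By (7), $\tilde m_{y^{S^*}(t)}\ge\min\{\beta,m_{x(t)}\}-\beta'$. Together these give (6). □

### A.2 Proof of Theorem 1

Ignore objects that are never requested. Put $\beta_d=\min\{\varepsilon,q(d)\}$, so that $\sum_d\beta_d=N\varepsilon$. Define

$$Y_d=\mathbb E\int_0^T\min\{\beta_d,\ p(d,x_d(t)+1)\}\,dt.$$

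At every time, $\mathbf x(t)$ is feasible in (1), so $\sum_d p(d,x_d(t)+1)\ge\varepsilon$. This remains true when each summand is capped at $\varepsilon$. Hence

$$\sum_dY_d\ge\varepsilon T. \tag{8}$$

Let $F_d$ be the expected number of misses on object $d$. We show that

$$Y_d\le c\,F_d\ln(4/\eta)+\eta\beta_dT+O(1). \tag{9}$$

Take $\beta=\beta_d$ in each case.

- *LBelady.* With $\beta'=0$ we have $\min\{\beta,m_x\}=\sum_{x<l\le J}\tilde q_l$, with $\tilde q_l\le q(d,l)$ and $\sum_l\tilde q_l=\beta$. Multiply the bound in Lemma 4(3) by $\tilde q_l$, sum over $l$, and use Lemma 4(1).
- *Demand.* Take $a=1$, $\beta'=0$ and $z=\eta/4$. By (5), $r_j\Pi_j\le2\beta$. Apply Lemma 5 with $\kappa=0$ and $\gamma=\eta\beta/2$.
- *Prefetching.* Take $a=1$, $\beta'=\eta\beta/2$ and $z=\eta^2/16$. Since $\tilde m_{J-1}>\beta'$, (5) gives $\Pi_j\le4/\eta$. Apply Lemma 5 with $\kappa=0$ and $\gamma=\eta\beta/4$.

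Sum (9) over $d$, use (8), and let $T\to\infty$. This proves (3). The final statement follows with $\eta=1/(N\ln N)$. □

### A.3 Proof of Theorem 2: upper bounds on the gains

For uniform catalogs, we rescale time so that each object is requested at rate 1. Then $m_j=1-j/V$, and every feasible configuration has $\sum_dm_{x_d}\ge\varepsilon D$. The $i$th layer from the top is needed exactly by the requests of height at most $i/V$. Put

$$u_*=\max\{1/V,\varepsilon\},\qquad\text{so that}\qquad\ln(1/u_*)=\sigma L+o(L).$$

***Demand and prefetching.*** Fix $a>0$, and take $\beta=1$ and $\beta'=\varepsilon/L$. Then $u_*/L\le m_{J-1}\le2u_*$. By (5), every $\Pi_j$ is at most $\Pi=(1+a)(L/u_*)^a$. Lemma 5 applies with the following choices.

- For prefetching, take $z=\varepsilon/(L\Pi)$, $\kappa=0$ and $\gamma=\varepsilon/L$.
- For demand, take $z=\varepsilon/(Lu_*\Pi)$, $\kappa=2/L$ and $\gamma=2\varepsilon/L$. Here we use $\varepsilon\le u_*$, $r_J\le2u_*$, and $r_j\le2m_j$ for $j<J$.

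Summing (6) over the objects gives $R\le(1+o(1))\,\theta^{-1}\ln(1/z)$. Thus

$$\limsup R/L\le(1+1/a)(b+a\sigma),$$

where $b=1$ for prefetching and $b=1-\sigma$ for demand. The infimum over $a$ is $(\sqrt b+\sqrt\sigma)^2$.

***LBelady.*** We use the following known fact.

**Fact** ([16, proof of Lemma 1]). *With equal layer sizes, LBelady loads the fewest layers among admitting schedules, on every initial segment of the requests.*

To see this, replace each request $(d,v)$ by two passes over the pages $(d,1),\dots,(d,v)$. On the expanded sequence, furthest-in-future eviction never removes a page of the current request, and it coincides with LBelady. It minimizes page loads [5, 14]. Every admitting schedule also serves the expanded sequence, which proves the Fact.

For comparison, set aside $(\varepsilon D+1)V$ layers, taking at most $\lceil2\varepsilon V\rceil$ from the top of each object. Keep all other layers permanently once they are loaded. Use the remaining unit of space for the set-aside layers of the current request. Each set-aside layer is needed at rate at most $2\varepsilon+1/V\le3u_*$. By the Fact, the expected volume that LBelady loads in $(0,T]$ is at most $6\varepsilon Du_*T+O(1)$.

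Fix $\xi\in(0,1/7)$ and put $A=\ln(u_*/(\varepsilon\xi^2))$. Apply Lemma 4(3) to the $i$th layer from the top of each object, with

$$\eta_i=\exp\Big(-A-\frac{\xi i}{Vu_*}\Big).$$

Note that $\frac1V\sum_i\eta_i\le e^{-A}u_*/\xi=\xi\varepsilon$. Multiply by the layer size $1/V$ and sum over all layers. Parts (1) and (2) of the lemma give

$$\begin{aligned}\varepsilon DT&\le A\,\mathbb E[\text{misses}]+\frac{\xi}{u_*}\,\mathbb E[\text{volume loaded}]+\xi\varepsilon DT+O(1)\\&\le A\,\mathbb E[\text{misses}]+7\xi\varepsilon DT+O(1).\end{aligned}$$

Therefore

$$R_{\rm LB}\le\frac{\ln(u_*/\varepsilon)+2\ln(1/\xi)}{1-7\xi}.$$

Since $\xi$ is arbitrary, $\limsup R_{\rm LB}/L\le1-\sigma$. If $V\ge1/\varepsilon$, then $u_*=\varepsilon$, and $\xi=1/28$ gives $R_{\rm LB}<9$. □

### A.4 Proof of Theorem 2: constructions

We first plan each object separately, and then enforce the capacity.

Call a catalog *balanced* if it consists of $D$ identical objects of size 1 and request rate 1, the size of layer $l$ equals the rate of version $l$, and $B=(1-\varepsilon)D$ with $\varepsilon D$ an integer. Holding version $j$ then frees space $m_j$, and the static miss probability is $\varepsilon$. Uniform catalogs are balanced.

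Extend the requests of one object to all real times. A *rule* marks some of them, possibly at random, so that marks and requests are jointly stationary. Its *plan* $y(t)$ is the largest version requested after $t$ and strictly before the next mark, or 0 if there is none. It is a *demand rule* if each mark $s$ has version at least $y(s)$. Write $\nu$ for the rate of marks and $\bar m=\mathbb E\,m_{y(0)}$ for the mean space freed.

**Lemma 6.** *Consider balanced catalogs with $\varepsilon\to0$ and $\varepsilon D\ge L^4$. A rule with $\bar m\ge\max\{3\varepsilon/2,\rho\nu\}$ yields an admitting schedule with miss probability at most $(1+o(1))\varepsilon/\rho+2\varepsilon^2$. A demand rule yields a demand schedule.*

Proof. Apply the rule independently to $D'=\lceil(1+2/L)\varepsilon D/\bar m\rceil\le D$ objects. Give the other objects no marks and the plan $y_d\equiv V$. At a request $(d,v)$ at time $t$, proceed as follows.

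- If $\sum_{d'}m_{y_{d'}(t)}<\varepsilon D+1$, empty the cache. Call this a *flush*.
- Otherwise, if the request is marked, set $x_d(t)=y_d(t)$.
- Otherwise, set $x_d(t)=\min\{y_d(t),\max\{x_d(t-),v\}\}$.

Let $v_d^{\max}$ be the largest version of $d$ requested after the last flush, or after time 0 if there was none. Induction gives

$$\min\{y_d,v_d^{\max}\}\le x_d\le y_d. \tag{10}$$

A marked request has $y_d(t-)=0$, so it is a miss and the load is permitted. The construction always leaves one unit of space free. Use it to hold each requested version until halfway to the next request. This makes the schedule admitting and does not change its misses.

The marked requests form a fraction $D'\nu/D\le(1+o(1))\varepsilon/\rho$ of all requests.

An unmarked request has $y_d(t-)\ge v$. By (10), it misses only if $v>v_d^{\max}(t-)$. Put $\tau=\varepsilon^{-2}$. For $t>\tau$, this requires one of two events:

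1. $v$ exceeds every version of $d$ requested in $[t-\tau,t)$;
2. a flush occurs in $[t-\tau,t)$.

By exchangeability, the first event has probability at most $\mathbb E[1/(1+\mathrm{Poisson}(\tau))]\le\varepsilon^2$.

For the second, consider any request in that window. Leave out its object and object $d$. The space freed by the remaining plans at its arrival time is independent of both requests. It is a sum of independent $[0,1]$ variables, with mean between $(1+2/L)\varepsilon D-2$ and $2\varepsilon D$. A flush requires this sum to be at least $\varepsilon D/L$ below its mean. The window holds $D\tau$ requests on average, so the Chernoff and union bounds give probability at most

$$D\tau\exp\big(-\varepsilon D/(4L^2)\big).$$

Since $\varepsilon D\ge L^4$, this is at most $\varepsilon^2$ for large $L$. □

The next lemma bounds from below the probability of a large staircase. Let $g_t(u,w)$ be the time elapsed at $t$ since the last earlier request with height in $(u,w]$. Write $g_t(w)=g_t(0,w)$. For $K>1$ define

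$$X_t(u,K)=\int_u^{Ku}\min\{1/u,\ g_t(u,w)\}\,dw.$$

By scaling, its law depends only on $K$.

**Lemma 7.** *For fixed $\alpha>1$, as $K\to\infty$,*

$$\mathbb P\big(X_t(u,K)\ge\alpha\ln K\big)\ge K^{-(\sqrt\alpha-1)^2-o(1)}.$$

Proof. Scale to $u=1$. The integrand starts at 1. At value $g$ it jumps at rate $g$, to a uniform fraction of $g$. Thus its steps have areas $E_1,E_2,\dots$, and its value after $i$ jumps is $\exp(-E'_1-\dots-E'_i)$. All the $E_i$ and $E_i'$ are independent standard exponentials.

Put $A=\alpha\ln K$, $A'=\ln\frac{K-1}{A+1}$ and $n=\lceil\sqrt{AA'}\rceil$. Suppose that $\sum_{i\le n}E_i\in[A,A+1]$ and $\sum_{i\le n}E_i'\le A'$. Then the first $n$ steps end by height $1+(A+1)e^{A'}=K$, so $X_t\ge A$. These two independent events have joint probability at least

$$\frac{e^{-A-1}A^{n-1}}{(n-1)!}\cdot\frac{e^{-A'}(A')^n}{n!}=\exp\Big(-\big(\sqrt A-\sqrt{A'}\big)^2+O(\ln\ln K)\Big),$$

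by Stirling's formula. Finally, $A'=(1-o(1))\ln K$. □

**Lemma 8.** *In the setting of Theorem 2, fix $0<\rho_0<(\sqrt{1-\sigma}+\sqrt\sigma)^2$. Far enough along the sequence, there is a demand rule with $\bar m\ge\max\{2\varepsilon,\rho_0L\nu\}$. Without the demand requirement, this holds for every fixed $0<\rho_0<(1+\sqrt\sigma)^2$.*

Proof. If the first request at or after $t$ is marked, the plan omits the $i$th layer from the top during $(t-g_t(i/V),t)$. We will also use that every nonincreasing $g\ge0$ satisfies

$$\frac1V\sum_{i=1}^Vg(i/V)\ge\int_{1/V}^1g(w)\,dw. \tag{11}$$

***Demand, $\sigma<1$.*** Mark a request for version $V$ at time $t$ if

$$\frac1V\sum_{i=1}^Vg_t(i/V)\ge\rho. \tag{12}$$

This is a demand rule. The staircase of each mark lies after the preceding request for version $V$, so the staircases are disjoint and $\bar m\ge\rho\nu$. If (12) has probability at least $\varepsilon V$, then $\nu\ge\varepsilon$. This gives $\bar m\ge2\varepsilon$ once $\rho\ge2$.

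If $\sigma=0$, take $\rho=\ln(1/(\varepsilon V))=(1-o(1))L$. The term $g_t(1/V)/V$ is a standard exponential, so it alone gives the required probability.

If $0<\sigma<1$, fix $\alpha>1$ with $\sigma(\sqrt\alpha-1)^2<1-\sigma$, and take $\rho=\alpha\ln V$. By (11), inequality (12) holds when $g_t(1/V)\ge V$ and $X_t(1/V,V)\ge\rho$. These events are independent. By Lemma 7, their joint probability is at least

$$\exp\big(-\sigma(\sqrt\alpha-1)^2L-o(L)\big),$$

which eventually exceeds $\varepsilon V=e^{-(1-\sigma)L+o(L)}$. Here $\rho/L\to\alpha\sigma$, and $\alpha\sigma$ can be taken arbitrarily close to $(\sqrt{1-\sigma}+\sqrt\sigma)^2$.

***Demand, $\sigma=1$.*** Put $i_0=\lceil2\varepsilon V\rceil$, and mark all requests for the top $i_0$ versions. This is a demand rule, and $\nu=i_0/V\in[2\varepsilon,3u_*]$. The plan omits a layer whenever the next request needing it is marked. For the $i$th layer from the top, this has probability $\min\{1,i_0/i\}$. Hence

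$$\bar m\ge\nu\Big(1+\sum_{i=i_0+1}^V\frac1i\Big)\ge\nu\max\{1,\ln(1/\nu)\}.$$

This suffices, since $\ln(1/\nu)=(1-o(1))L$.

***Prefetching.*** For $\sigma=0$, use the demand rule. Otherwise fix $\alpha>1$ and $I$ with $(\sqrt\alpha-1)^2<I<1/\sigma$. Fix also a large even integer $K$. Put

$$u_0=\max\{1/V,L\varepsilon\},\qquad u_j=u_0K^j,\qquad n=\Big\lfloor\frac{\ln(1/u_0)}{\ln K}\Big\rfloor,\qquad\rho=n\alpha\ln K.$$

Then $\ln(1/u_0)=\sigma L+o(L)$, so $\rho/L\to\alpha\sigma$.

Divide time into level-0 cells of length $2/u_0$, with a uniform random shift. Divide each level-$j$ cell into $K$ equal level-$(j+1)$ cells. A level-0 cell is *good* if it contains no request of height at most $u_0$, which has probability $e^{-2}$. For $j<n$, a subcell $C'$ of a good level-$j$ cell $C$ is good if:

1. $C'$ lies in the right half of $C$;
2. $C'$ contains no request with height in $(u_j,u_{j+1}]$;
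3. $X_t(u_j,K)\ge\alpha\ln K$, where $t$ is the left endpoint of $C'$.

By induction, a good level-$j$ cell contains no request of height at most $u_j$.

These tests depend only on the points in $C\times(u_j,u_{j+1}]$. Such rectangles are pairwise disjoint and identical up to an area-preserving scaling. The good descendants of a good cell therefore form a Galton–Watson process, with at most $K$ children per cell. Tests 2 and 3 are independent. By Lemma 7, for large $K$ the mean number of children satisfies

$$\lambda\ge\tfrac K2\,e^{-2}\,K^{-(\sqrt\alpha-1)^2-o(1)}\ge K^{1-I}.$$

The offspring variance is at most $K\lambda$. So the size $Q_n$ of generation $n$ satisfies

$$\mathbb P(Q_n>0)\ge\frac{(\mathbb EQ_n)^2}{\mathbb EQ_n^2}\ge\frac1{1+K\sum_{i=1}^n\lambda^{-i}}\ge\frac{\min\{1,u_0^{I-1}\}}{1+nK}. \tag{13}$$

Call a level-0 cell *successful* if it contains a good level-$n$ cell. Let $t^*$ be the left endpoint of the first such cell, and mark the first request after $t^*$.

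Let $t_j$ be the left endpoint of the level-$j$ cell containing $t^*$, and put $g(w)=\min\{g_{t^*}(w),\,t^*-t_0\}$. The level-$j$ cell has no request of height at most $u_j$, and it extends at least $1/u_j$ to the left of $t_{j+1}$. The level-$(j+1)$ cell has no request of height at most $u_{j+1}$. Hence

$$g(w)\ge\min\{1/u_j,\ g_{t_{j+1}}(u_j,w)\}\qquad(u_j<w\le u_{j+1}).$$

By test 3 and (11), the space freed by the plan has integral at least $\rho$ over each successful cell.

Let $\nu'$ be the rate of successful cells. Then $\nu\le\nu'$ and $\bar m\ge\rho\nu'\ge\rho\nu$. By (13), $\rho\nu'$ is at least a positive constant times $\min\{u_0,u_0^I\}$. This eventually exceeds $2\varepsilon$, because $u_0\ge L\varepsilon$ and $\sigma I<1$. Finally, $\alpha\sigma$ can be taken arbitrarily close to $(1+\sqrt\sigma)^2$. □

Lemmas 6 and 8 give the lower bounds on $R_{\rm dem}$ and $R_{\rm pre}$ in (4).

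It remains to bound $R_{\rm LB}$ from below when $\sigma<1$. Keep all layers except the top ones permanently. The top layers and the remaining space form a one-layer uniform catalog with parameter $\varepsilon'=\varepsilon V\to0$, and $\varepsilon'D\ge\ln^4(1/\varepsilon')$. Apply Lemmas 6 and 8 to it. This gives an admitting schedule for the original catalog that loads at most

$$\frac1V\cdot\frac{(1+o(1))\,\varepsilon'}{\ln(1/\varepsilon')}=\frac{(1+o(1))\,\varepsilon}{(1-\sigma)L}$$

layers per request. By the Fact, LBelady loads no more. Each of its misses loads at least one layer, so $\liminf R_{\rm LB}/L\ge1-\sigma$. □

### A.5 Proof of Theorem 3

***Upper bounds.*** Put $\eta=1/((k+1)\ln k)$. Theorem 1 and (2) give $R\le(c+o(1))\ln k$ for every $V$.

Suppose $V=o(\ln k)$, and fix $a>0$. Since $\Pi_j\le(1+a)^V$, Lemma 5 applies to prefetching schedules with $\beta=\beta_d$, $\beta'=\kappa=0$, $z=\eta(1+a)^{-V}$ and $\gamma=\eta\beta_d$. With (8), it gives

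$$R_{\rm pre}\le\frac{\ln(1/\eta)+V\ln(1+a)}{\theta-\eta N}=\big(1+1/a+o(1)\big)\ln k.$$

Since $a$ is arbitrary, all three gains are at most $(1+o(1))\ln k$.

***Lower bounds.*** Take $D=k$ and $\varepsilon=\lceil\ln^4k\rceil/k$. Then $\varepsilon D\ge L^4$ and $L\sim\ln k$. Theorem 2 with one layer gives all the entries equal to $\ln k$.

For the other two entries, start from the uniform catalog with $W=\lceil\varepsilon^{-1/2}\rceil$ layers for demand, or $W=\lceil1/\varepsilon\rceil$ layers for prefetching. Lemma 8 supplies rules for every $\rho_0<2$ and every $\rho_0<4$, respectively.

Now merge adjacent layers, retaining only the boundaries at depths

$$\big\lceil W^{j/(V-1)}\big\rceil,\qquad j=0,\dots,V-1,$$

counted from the top. Round each requested version up to the top of its merged layer. The result is a balanced catalog with at most $V$ layers.

Keep the same marks. The plan is rounded up in the same way, so a demand rule remains a demand rule. Whenever the old plan omitted $i$ layers, the new plan omits at least $iW^{-1/(V-1)}$ of them. If $V/\ln k\to\infty$, then $\bar m$ shrinks by a factor of only $1+o(1)$. Lemma 6 now gives gains of at least $(2-o(1))\ln k$ and $(4-o(1))\ln k$. □
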